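# On the Number of Helper Sub-blocks Needed by Rate-Optimal Spatially Coupled LDPC Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sub-blocks a semi-global decoder must read when the code has almost no spare redundancy. The setting is density evolution over the binary erasure channel, away from the chain's terminations, for unit-memory protographs with arbitrary binary connections and no punctured nodes. If a sub-block tolerates erasure rate $\epsilon_1$ on its own and $\epsilon_4$ when both neighbors are known, then the design rate is at most $R^*=1-(\epsilon_1+\epsilon_4)/2$. We consider codes within $g$ of this rate and a fixed channel parameter $\epsilon\in(\epsilon_1,1-R^*)$. The main result shows that, as $g\to0$, the optimal number of helpers has a phase transition at $\epsilon=1-\sqrt{1-\epsilon_4}$. Below this point it is $\log_{\beta-1}\ln(1/g)+O(1)$, where $\beta=\ln(1-\epsilon_4)/\ln(1-\epsilon)$, and above it is $\Theta(\ln(1/g))$. We also prove a doubly logarithmic lower bound for one-sided decoding of arbitrary unit-memory binary linear codes, with maximum-likelihood decoding inside each sub-block.

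## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes [1] achieve capacity under belief propagation (BP) [2], and their chain structure supports window decoding [3]. For storage applications, Ram and Cassuto added sub-block locality to these codes [4], [5]. A requested sub-block (SB) can then be decoded alone, or by a *semi-global* (SG) decoder that first processes a few adjacent *helper* SBs. Unlike a window decoder, the SG decoder handles each SB once, and passes on only what it has learned about the individual coupling checks. Later work treats cycle optimization [6] and decoder variants for optical links [7]; see also the survey [8].

The analysis in [5] rests on properties of a single SB. Two of them are the local threshold $\epsilon_1^*$ and the threshold $\epsilon_4^*$ of an SB whose neighbors are known. A third is the number $q(\epsilon)$ of consecutive SBs after which the decoder, starting with no side information, passes on erasure-free messages. This number controls the read latency. It is finite above $\epsilon_1^*$ only because a helper that fails to decode can still help. In [5] these quantities are computed for particular regular protographs.

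In this paper we ask how small $q(\epsilon)$ can be when the rate is nearly the best possible for the two thresholds. Fix $0<\epsilon_1<\epsilon<(\epsilon_1+\epsilon_4)/2$ with $\epsilon_4<1$. Consider unpunctured unit-memory protographs over the binary erasure channel (BEC) with $\epsilon_1^*\ge\epsilon_1$, $\epsilon_4^*\ge\epsilon_4$, and design rate within $g$ of the maximum. We prove that the smallest $q(\epsilon)$ among them is, as $g\to0$,

$$
\begin{cases}
\log_{\beta-1}\ln(1/g)+O(1), & \epsilon<1-\sqrt{1-\epsilon_4},\\[1mm]
\Theta(\ln(1/g)), & \epsilon>1-\sqrt{1-\epsilon_4},
\end{cases}
\qquad \beta=\frac{\ln(1-\epsilon_4)}{\ln(1-\epsilon)}.
$$

At the transition point we determine it up to a factor $\ln\ln(1/g)$. The lower bounds also cover two-sided and multi-pass SG decoding. The constructions have symmetric SBs, but they are large and irregular, so they lie outside the regular family of [5].

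The transition has a short explanation. A coupling check has one half in each of two adjacent SBs. Suppose that each half is known with probability $p$ at erasure rate $\epsilon$ before its SB is decoded. The check then carries information across with probability about $p^2$. At erasure rate $\epsilon_4$, each half risks being redundant with probability about $p^\beta$. Rarely successful checks are therefore profitable when $\beta>2$, and unprofitable when $\beta<2$.

The closest earlier work is [9], which constructs capacity-achieving LDPC codes with a local and a global threshold, and studies a trade-off between their rate and the number of global iterations. Sason and Wiechman [10] prove $\Omega(1/g)$ bounds on the number of BP iterations of capacity-approaching ensembles. Here the iterations inside an SB are free, and only exchanges between SBs are counted. Roozbehani and Polyanskiy [11] show that linear codes cannot degrade gracefully, and we use a sub-sampling argument similar to theirs. To our knowledge, no growth law for the number of helpers was known.

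We borrow several other ideas. Counting redundant checks goes back to [12], [13], and geometric cascades of layers to Tornado codes [14]. Our building block is a variant of the rate-compatible and rateless coupled codes of [15], [16], and we analyze it with the saturation theorem of [17].

The remaining sections proceed as follows. Section II gives the model. Section III derives inequalities for one SB, and Section IV iterates them into lower bounds. Section V constructs the matching codes. Section VI treats maximum-likelihood (ML) decoding.

## II. Background

### A. Notations

We fix parameters

$$0<\epsilon_1<\epsilon<\frac{\epsilon_1+\epsilon_4}{2},\qquad \epsilon_4<1,$$

and set

$$a=\epsilon-\epsilon_1,\qquad b=\epsilon_4-\epsilon_1,\qquad \lambda=\frac{b-a}{a},\qquad \beta=\frac{\ln(1-\epsilon_4)}{\ln(1-\epsilon)},\qquad R^*=1-\frac{\epsilon_1+\epsilon_4}{2}.$$

Then $b>2a$, $\lambda>1$ and $\beta>1$. Moreover, $\beta>2$ if and only if $\epsilon<1-\sqrt{1-\epsilon_4}$. The constants $c,C,C_1,\ldots$ and those implicit in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\epsilon_1,\epsilon,\epsilon_4$, unless another dependence is clear. The letter $e$ denotes a generic erasure rate.

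### B. SC-LDPC Codes with Sub-Block Locality

An *SB protograph* is a binary matrix $(B_{\rm left};B_{\rm loc};B_{\rm right})$ with $r$ columns, whose three parts have $t$, $l-t$ and $t$ rows. Columns are variable nodes (VNs), all of which are transmitted, and rows are check nodes (CNs). The rows of $B_{\rm loc}$ are *local checks* (LCs), and the other $2t$ rows are *coupling checks* (CCs).

In the chain, row $i$ of $B_{\rm right}$ in one SB and row $i$ of $B_{\rm left}$ in the next SB form a single parity check. The design rate of the infinite chain is $R=1-l/r$. We call the SB *symmetric* if row and column permutations exchange $B_{\rm left}$ with $B_{\rm right}$ and preserve $B_{\rm loc}$.

### C. Semi-Global Density Evolution

Each CN $j$ has an incoming erasure value $\delta_j$, with $\delta_j=0$ for LCs. Write $\partial$ for the neighborhood of a node within the SB. Density evolution (DE) at erasure rate $e$ iterates

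$$x_{v\to j}=e\prod_{j'\in\partial v\setminus j}y_{j'\to v},\qquad y_{j\to v}=1-(1-\delta_j)\prod_{v'\in\partial j\setminus v}(1-x_{v'\to j}),\tag{1}$$

starting from $y\equiv1$. The iteration is monotone. Its limit dominates every vector of values that satisfies (1) with "$\le$" in place of "$=$". At the limit we put

$$\sigma_v=e\prod_{j\in\partial v}y_{j\to v},\qquad p_j=\prod_{v\in\partial j}(1-\sigma_v).$$

The SB is *decoded* if all $\sigma_v$ vanish. The thresholds $\epsilon_1^*$ and $\epsilon_4^*$ are the suprema of the rates $e$ at which this happens when all CCs have $\delta_j=1$ and $\delta_j=0$, respectively.

A left helper receives $\underline\delta$ on its left CCs and $\underline1$ on its right CCs. It outputs the vector $\Delta(\epsilon,\underline\delta)$ of the values $1-p_j$ on its right CCs. As in [5],

$$q(\epsilon)=\min\{k\ge1:\Delta^{(k)}(\epsilon,\underline1)=\underline0\},$$

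where $\Delta^{(k)}$ is the $k$-fold iterate. One could instead require that the $k$-th SB be decoded, which implies zero output. All our bounds hold under both definitions.

**Definition 1.** For $g>0$, let $\mathcal P(g)$ be the set of SB protographs with $\epsilon_1^*\ge\epsilon_1$, $\epsilon_4^*\ge\epsilon_4$ and $R\ge R^*-g$. Let $q^*(g)$ be the minimum of $q(\epsilon)$ over $\mathcal P(g)$.

We use the standard interpretation of DE [18]. Take $n$-fold lifts of the SB graph with girth tending to infinity. Erase each VN with probability $e$, and keep each copy of CN $j$ *active* with probability $1-\delta_j$, all independently. For fixed $\ell$ and large girth, $\ell$ iterations of (1) give the erasure probabilities of the BP messages after $\ell$ iterations.

## III. Single-Sub-Block Analysis

### A. Redundant Checks

Run $\ell$ BP iterations on a lift. Call an erased VN *resolved* if it receives a non-erased message, and *assign* to it a CN that sends the earliest such message. All other erased neighbors of that CN were resolved strictly earlier. Hence distinct VNs are assigned distinct CNs, and all erased neighbors of an assigned CN are resolved.

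**Lemma 1.** Let $\mathcal C$ be a set of CNs that, with $\delta_j=0$, form a protograph with threshold at least $e>0$. In the lift, let $\mathcal E$ contain each VN independently with probability $e$. Let $\mathcal Z$ be any random set of VNs, possibly dependent on $\mathcal E$. Let $N$ count the copies of CNs in $\mathcal C$ that have no neighbor in $\mathcal E\setminus\mathcal Z$. Then, as the girth grows,

$$\mathbb E N\le \mathbb E|\mathcal Z\cap\mathcal E|+\big(|\mathcal C|-er+o(1)\big)n .$$

*Proof.* Thin $\mathcal E$ to an i.i.d. erasure pattern of rate $e'<e$, and run $\ell$ iterations with the CNs of $\mathcal C$. The expected number of unassigned CNs is $(|\mathcal C|-e'r+\tau_\ell)n$, where $\tau_\ell\to0$ as $\ell\to\infty$. Each of the $N$ CNs is either unassigned or assigned to its own VN in $\mathcal Z\cap\mathcal E$. Let $\ell\to\infty$ and $e'\uparrow e$. ∎

**Proposition 1.** Suppose that $\epsilon_1^*\ge\epsilon_1$ and $\epsilon_4^*\ge\epsilon_4$, and put

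$$w_1=\frac{l-t}{r}-\epsilon_1,\qquad w_4=\frac{l+t}{r}-\epsilon_4 .$$

Then $w_1,w_4\ge0$ and $R\le R^*$. For a protograph in $\mathcal P(g)$, we have $w_1,w_4\le 2g$ and $t/r\ge b/2-g$.

*Proof.* Lemma 1 with $\mathcal Z=\emptyset$ gives $w_1,w_4\ge0$. The rest follows from $w_1+w_4=2(R^*-R)$ and $2t/r=b+w_4-w_1$. ∎

From now on we assume $g\le\min\{R^*,b/4\}$, so that $b/4\le t/r\le1$.

### B. Outgoing and Incoming Information

Consider a protograph in $\mathcal P(g)$ at erasure rate $\epsilon$, with arbitrary incoming values on both sides. Write

$$\sigma_v=\epsilon(1-u_v),\qquad U=\frac1r\sum_v u_v .$$

Thus $U$ is the fraction of the erased bits that the SB recovers. Sums over $j$ below run over the $2t$ CCs.

**Lemma 2.** $\displaystyle \frac1r\sum_j p_j^{\beta}\le 2g+U$.

*Proof.* Apply Lemma 1 to all $l+t$ CNs with $e=\epsilon_4$. Let $\mathcal Z$ contain each copy of VN $v$ independently with probability $u_v$, independently of $\mathcal E$. Dividing by $nr$ and keeping only the CCs, we get

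$$\frac1r\sum_j\prod_{v\in\partial j}\big(1-\epsilon_4(1-u_v)\big)\le \epsilon_4U+w_4 .$$

The function $z\mapsto(1-\epsilon z)^\beta$ is convex, with values $1$ and $1-\epsilon_4$ at $z=0$ and $z=1$. Hence $(1-\sigma_v)^\beta\le1-\epsilon_4(1-u_v)$, and each product is at least $p_j^\beta$. ∎

**Lemma 3.** Let $\varphi(p)=p\left(1+\frac{\ln(1/p)}{1-\epsilon}\right)$. Then

$$aU\le 2g+\frac1r\sum_j(1-\delta_j)\,\varphi(p_j).$$

*Proof.* Run $\ell$ iterations on the lift at rate $\epsilon$, and let $\mathcal Z$ be the set of resolved VNs. Form $\mathcal E_1$ by keeping each erasure independently with probability $\epsilon_1/\epsilon$. An assigned LC has no neighbor in $\mathcal E_1\setminus\mathcal Z$. By Lemma 1 with $e=\epsilon_1$, the expected number of assigned LCs is at most

$$\frac{\epsilon_1}{\epsilon}\,\mathbb E|\mathcal Z|+(w_1r+o(1))n .$$

A copy of CC $j$ is assigned only if it is active and at most one of the last messages entering it is an erasure. These messages are independent of each other and of the activity of the copy. Their erasure probabilities are at least $\sigma_v$. The copy is therefore assigned with probability at most

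$$(1-\delta_j)\,p_j\Big(1+\sum_{v\in\partial j}\frac{\sigma_v}{1-\sigma_v}\Big)\le(1-\delta_j)\varphi(p_j),$$

where we used $1-\sigma_v\ge1-\epsilon$ and $\sigma_v\le-\ln(1-\sigma_v)$.

The total number of assigned CNs is $|\mathcal Z|$. Also, $\mathbb E|\mathcal Z|/(nr)\to\epsilon U$ when first the girth and then $\ell$ tend to infinity. Adding the two bounds gives the claim. ∎

The two lemmas involve the same numbers $p_j$. A CC can help the SB only if its half inside the SB is nearly known, and Lemma 2 limits how many such halves exist.

## IV. Lower Bounds on the Number of Helpers

We analyze a process that dominates every SG schedule. In round $1$, all CCs have incoming value $1$. In round $k+1$, the $i$-th left CC receives the value $1-p_j$ that the $i$-th right CC attained in round $k$, and vice versa. Let $U_k$ be the value of $U$ in round $k$, and put

$$Y_0=2g,\qquad Y_k=2g+U_k .$$

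By monotonicity of DE, the sequence $Y_k$ is non-decreasing.

Consider any schedule that decodes one SB at a time, passes values along the CCs, and does not reach a termination. The *depth* of a decoding step is the length of the longest chain of steps that feed into it, including the step itself. By induction, a step of depth $k$ leaves every $\sigma_v$ at least as large as round $k$ does. The target has depth $d+1$ in one-sided decoding with $d$ helpers, and depth $d/2+1$ in two-sided decoding.

**Proposition 2.** There is a constant $C$ such that, for every protograph in $\mathcal P(g)$ and every $k\ge0$:

1. If $\beta<2$, then $Y_{k+1}\le CY_k$.
2. If $\beta\ge2$ and $Y_k\le1/3$, then $Y_{k+1}^{\beta-1}\le CY_k\ln^\beta(1/Y_k)$.

*Proof.* Write $Y=Y_k$ and $Y'=Y_{k+1}$. Let $\pi_j=1-\delta_j$ and $p_j$ refer to round $k+1$. Lemma 2, applied in rounds $k$ and $k+1$, gives

$$\frac1r\sum_j\pi_j^\beta\le Y,\qquad \frac1r\sum_jp_j^\beta\le Y'.\tag{2}$$

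For $k=0$ the first inequality is trivial. Since $2g\le Y$ and $a<1$, Lemma 3 gives

$$aY'\le2Y+S,\qquad S=\frac1r\sum_j\pi_j\varphi(p_j).\tag{3}$$

Suppose that $\beta<2$. Then $\pi^2\le\pi^\beta$ and $\varphi(p)^2\le C_1p^\beta$ on $[0,1]$. The Cauchy–Schwarz inequality and (2) yield $S\le\sqrt{C_1YY'}$. As $Y\le\sqrt{YY'}$, part 1 follows from (3).

Suppose that $\beta\ge2$, and put $L=\ln(1/Y)\ge1$. Since $\varphi(p)\le C_2\sqrt p$ and $2t\le2r$, the terms with $p_j\le Y^2$ contribute at most $2C_2Y$ to $S$. The other terms satisfy $\varphi(p_j)\le C_3Lp_j$. Hölder's inequality and (2) give

$$\frac1r\sum_j\pi_jp_j\le\Big(\frac{2t}{r}\Big)^{1-2/\beta}(YY')^{1/\beta}\le2(YY')^{1/\beta}.$$

Finally, $Y\le Y^{2/\beta}\le(YY')^{1/\beta}$. Thus (3) implies $Y'\le C_4L(YY')^{1/\beta}$, which is part 2. ∎

**Theorem 1.** There is $c>0$ such that, for all sufficiently small $g$, every protograph in $\mathcal P(g)$ satisfies

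$$
q(\epsilon)\ge
\begin{cases}
\log_{\beta-1}\ln(1/g)-O(1), & \beta>2,\\
c\,\ln(1/g)/\ln\ln(1/g), & \beta=2,\\
c\,\ln(1/g), & \beta<2.
\end{cases}
$$

The same bounds hold for the depth at which any schedule described above decodes its target.

*Proof.* If a step of depth $k$ decodes its SB, then $Y_k\ge1$. If it outputs $\underline0$, then $Y_k\ge t/r\ge b/4$ by Lemma 2. It therefore suffices to bound the number of rounds needed for $Y_k$ to reach $b/4$.

For $\beta<2$, we have $Y_k\le2gC^k$, and the bound follows.

For $\beta\ge2$, put $\alpha_k=\ln(1/Y_k)$. As long as $Y_k<b/4$, Proposition 2 gives

$$(\beta-1)\alpha_{k+1}\ge\alpha_k-\beta\ln\alpha_k-\ln C.\tag{4}$$

If $\beta=2$, each round decreases $\alpha_k$ by at most $2\ln\alpha_0+\ln C$. Since $\alpha_0=\ln(1/(2g))$, this proves the second case.

If $\beta>2$, let $\psi(\alpha)=\alpha+\sqrt\alpha$. Since $\sqrt{\beta-1}<\beta-1$, the square-root term absorbs the logarithmic loss in (4). That is, there is a constant $A\ge\ln(4/b)$ such that $\alpha_k>A$ implies

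$$\alpha_{k+1}>0,\qquad \psi(\alpha_{k+1})\ge\frac{\psi(\alpha_k)}{\beta-1}.$$

The first $k$ with $\alpha_k\le A$ then satisfies $(\beta-1)^k\ge\psi(\alpha_0)/\psi(A)$. ∎

## V. Code Design

We split the SB into layers of very different sizes. A tiny layer is decodable locally, and each decoded layer allows a larger one to be decoded in the next SB.

### A. A Single Layer

The next lemma says that one layer can use, almost without loss, whichever of its checks are available. It also allows a single-parity check on each group of $k$ VNs.

**Lemma 4.** Fix $\eta>0$, an integer $k\ge1$, and $s_1,\dots,s_m>0$. Fix also a finite list of *cases*

$$(e,\pi_1,\dots,\pi_m,\chi)\in(0,1)\times[0,1]^m\times\{0,1\},$$

each of which satisfies

$$\sum_{i=1}^m\pi_is_i\ \ge\ e-\chi\,\frac{1-(1-e)^k}{k}.\tag{5}$$

For all large multiples $n$ of $k$, and any integers $n_i=s_in+O(1)$, there are binary matrices $H_0,\dots,H_m$ with $n$ columns and the following properties.

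1. $H_0$ has at most $\eta n$ rows, and $H_i$ has $n_i$ rows for $i\ge1$.
2. For any listed case, give the rows of $H_0$ the incoming value $0$, and those of $H_i$ the value $1-\pi_i$. If $\chi=1$, add a CN with incoming value $0$ on each of the $n/k$ consecutive groups of $k$ columns. Then, at erasure rate $e$, all VN-to-CN values in (1) converge to $0$.

*Proof.* See the Appendix. ∎

### B. Layer Diagrams

**Definition 2.** A *diagram* is a finite directed multigraph. Its vertices are *layers* $D$ with masses $\mu(D)>0$, and some layers are marked as *seeds*. Its edges are *links* $D\to D'$, each with a mass $s>0$.

A link is either *plain* or *masked*. A masked link has two lengths $k,k'\ge1$, and owns two further layers, its *masks*, of masses $ks$ and $k's$. A mask is neither a seed nor an endpoint of a masked link.

The *load* of a layer is the sum of the following contributions.

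- A seed $D$ receives $a\mu(D)$.
- A plain link contributes $s$ at each end.
- A masked link $D\to D'$ contributes $s(1-\epsilon_4)^k$ to $D$, and $s(1-(1-\epsilon_4)^k)$ to its first mask. It contributes likewise, with $k'$, to $D'$ and its second mask.

The diagram is *admissible* if every layer $D$ has load at most $b\mu(D)$.

The *strength* of a link is $s$ if it is plain, and $s(1-\epsilon)^{k+k'}$ if it is masked. A link $D\to D'$ *feeds* $D'$ if its strength is at least $a\mu(D')$.

A *mirror* is a pairing $D\leftrightarrow\bar D$ of the layers that preserves masses and seeds. It must map every link $D\to D'$, with its masks, to a link $\bar D'\to\bar D$ of the same mass.

**Proposition 3.** Consider an admissible diagram of total mass $X$ and total seed mass $X_0>0$. Suppose that every layer can be reached from a seed by at most $Q-1$ feeding links. Then some protograph in $\mathcal P(X_0/X)$ has its $Q$-th SB decoded in left-to-right SG decoding at rate $\epsilon$. If the diagram has a mirror, the SB can be chosen symmetric.

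*Proof.* Add plain loops $D\to D$ so that every load equals $b\mu(D)$. Let $n$ be large.

*The protograph.* A layer $D$ gets $\lceil\mu(D)n\rceil$ VNs. A mask is the exception, and gets $\lceil sn\rceil$ groups of $k$ VNs. Each layer has a class of $\lceil\epsilon_1\mu(D)n\rceil$ LCs, with $\epsilon$ in place of $\epsilon_1$ for seeds.

A link $D\to D'$ gets $\lceil sn\rceil$ parity checks of the chain. Their rows in $B_{\rm right}$ form a class on $D$, and their rows in $B_{\rm left}$ form a class on $D'$. For a masked link, the $i$-th right row also covers the $i$-th group of the first mask. The $i$-th left row also covers the $i$-th group of the second mask.

We fill in the classes on each layer by Lemma 4, and add the rows of $H_0$ as LCs. We use the cases below, where unlisted classes have $\pi=0$, and $\chi=0$ unless stated.

1. $e=\epsilon_1$, with $\pi=1$ for the LC class.
2. $e=\epsilon_4$, with $\pi=1$ for the LC class and all plain ends, and $\pi=(1-\epsilon_4)^k$ for a masked end of length $k$. For a mask, $\chi=1$.
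3. $e=\epsilon$, with $\pi=1$ for the LC class. For a layer that is not a seed, we use one such case for each link that feeds it. The class of that link has $\pi$ equal to the link's strength divided by $s$.

Condition (5) holds in case 1 by the number of LCs. It holds in case 2 because the load is $b\mu(D)$, and in case 3 by the definitions of a seed and of feeding.

*Decoding.* Consider the DE limit of the whole SB at rate $e$. Suppose that each CN $j$ in class $i$ of a layer $D$ satisfies

$$(1-\delta_j)\prod_{v\in\partial j\setminus D}(1-x_{v\to j})\ge\pi_i .$$

Then the values on $D$ satisfy the DE equations of Lemma 4 with "$\le$", so they vanish. Note that a group of $k$ mask VNs always contributes a factor of at least $(1-e)^k$.

Case 1 now gives $\epsilon_1^*\ge\epsilon_1$.

At rate $\epsilon_4$ with zero incoming values, case 2 first shows that all layers other than masks are decoded. The masked rows then act as the group checks of Lemma 4, so the masks are decoded as well. Hence $\epsilon_4^*\ge\epsilon_4$.

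At rate $\epsilon$, the seeds are decoded in every SB. Suppose that $D$ is decoded in one SB and a masked link $D\to D'$ feeds $D'$. The checks of that link enter the next SB with $1-\delta_j\ge(1-\epsilon)^k$, and the second mask costs a further factor $(1-\epsilon)^{k'}$. For a plain link, $\delta_j=0$. Either way, case 3 shows that $D'$ is decoded in the next SB. By induction, all layers are decoded in the $Q$-th SB.

*Rate.* Let $s_{\rm tot}$ be the total link mass. Summing the loads gives $aX_0+2s_{\rm tot}=bX$. Therefore

$$\frac lr\le\epsilon_1+\frac{aX_0+s_{\rm tot}}{X}+\eta+o(1)=1-R^*+\frac{aX_0}{2X}+\eta+o(1).$$

For small $\eta$ and large $n$, this is at most $1-R^*+X_0/X$.

*Symmetry.* Given a mirror, use the same matrices on $D$ and $\bar D$, built for the union of their cases. Exchanging paired layers and paired links then exchanges $B_{\rm left}$ with $B_{\rm right}$. ∎

### C. Optimal Diagrams

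**Theorem 2.** For all sufficiently small $g$, the set $\mathcal P(g)$ contains a symmetric protograph with

$$q(\epsilon)\le2\log_\lambda(1/g)+4 .$$

If $\beta>2$, it also contains a symmetric protograph with

$$q(\epsilon)\le\log_{\beta-1}\ln(1/g)+O(1).$$

In both, the stated number of SBs suffices to decode the last SB completely, in either direction.

*Proof.* In both designs we describe half of the diagram, and then add the mirror images of all its layers and links.

*Geometric design.* Take layers $D_0,\dots,D_K$ with $\mu(D_i)=\lambda^i\mu(D_0)$, and let $D_0$ be a seed. Use plain links $D_i\to D_{i+1}$ of mass $a\mu(D_{i+1})$. Add one plain link $D_K\to\bar D_K$ of mass $a\mu(D_K)$, which is its own mirror image.

For $i<K$, the load of $D_i$ is $(a+a\lambda)\mu(D_i)=b\mu(D_i)$. The load of $D_K$ is $2a\mu(D_K)$. The diagram is thus admissible. Every link of the path

$$D_0\to\cdots\to D_K\to\bar D_K\to\cdots\to\bar D_0$$

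is feeding, and $X_0/X\le\lambda^{-K}$. Apply Proposition 3 with $K=\lceil\log_\lambda(1/g)\rceil$ and $Q=2K+2$.

*Masked design, for $\beta>2$.* Let $A_0$ be a large constant, and define

$$A_{i+1}=(\beta-1)A_i-2\beta\ln A_i .$$

For large $A_0$ we have $A_{i+1}\ge(\beta/2)A_i$, so $\sum_i(\ln A_i)/A_i$ converges. Writing $A_i/(\beta-1)^i$ as a product, we obtain

$$A_i\ge c\,(\beta-1)^i .\tag{6}$$

Start from the geometric design with $\mu(D_0)=\exp(-A_0)$ and a constant $K\ge1$ to be chosen. Prepend layers $D_{-1},\dots,D_{-m}$ of masses $\mu(D_{-i})=\exp(-A_i)$. Make $D_{-m}$ the seed in place of $D_0$.

Put $\theta=\min\{a,b-2a\}$. For $0\le i<m$, add a masked link $D_{-i-1}\to D_{-i}$ of mass $s_i=A_i^{-2}$. Its lengths $k_i,k_i'$ are the least integers with

$$s_i(1-\epsilon_4)^{k_i}\le\theta\exp(-A_{i+1}),\qquad s_i(1-\epsilon_4)^{k_i'}\le\theta\exp(-A_i).\tag{7}$$

We have $1-\epsilon=(1-\epsilon_4)^{1/\beta}$ and $(A_i+A_{i+1})/\beta=A_i-2\ln A_i$. By minimality in (7), the strength of the link is at least

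$$s_i(1-\epsilon)^2\Big(\frac{\theta}{s_i}\Big)^{2/\beta}\exp\Big(-\frac{A_i+A_{i+1}}{\beta}\Big)=(1-\epsilon)^2(\theta A_i^2)^{2/\beta}\,\mu(D_{-i}).$$

For large $A_0$, the link therefore feeds $D_{-i}$. Also, both lengths are at least $1/(b-2a)$, and both are $O(A_i)$. The two masks thus have mass $O(1/A_i)$. Consequently, the masks, the layers $D_{-1},\dots,D_{-m}$ and all their mirror images have total mass at most a constant $\Sigma$, independent of $m$.

We now add *shortcuts*. These are plain links $D_K\to E$ of mass $a\mu(E)$, together with their mirror images $\bar E\to\bar D_K$. Here $E$ ranges over all masks of both halves and over $\bar D_{-1},\dots,\bar D_{-m}$. Choose $K$ so that $(b-2a)\mu(D_K)\ge a\Sigma$.

The following table bounds the loads, each divided by the mass of its layer.

| Layer | Sources of load | Bound |
|---|---|---|
| $D_{-i}$, $i\ge1$ | seed or incoming link; outgoing link; one shortcut | $a+(b-2a)+a$ |
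| $D_0$ | masked link; plain link | $a+a\lambda$ |
| $D_i$, $0<i<K$ | two plain links | $a+a\lambda$ |
| $D_K$ | two plain links; shortcuts | $2a+a\Sigma/\mu(D_K)$ |
| mask of length $k$ | its masked link; two shortcuts | $1/k+2a$ |

Every bound is at most $b$, so the diagram is admissible.

The seed $D_{-m}$ reaches $D_K$ by $m+K$ feeding links. One more link reaches every mask and every $\bar D_{-i}$ with $i\ge1$. At most $K+1$ more links reach $\bar D_K,\dots,\bar D_0$. We may thus take $Q=m+2K+2$.

Finally, $X_0/X\le\exp(A_0-A_m)$. By (6), this is at most $g$ for some $m=\log_{\beta-1}\ln(1/g)+O(1)$. ∎

Combining Theorems 1 and 2 gives the main result.

**Corollary 1.** Fix $0<\epsilon_1<\epsilon<(\epsilon_1+\epsilon_4)/2$ with $\epsilon_4<1$, and let $g\to0$.

1. If $\epsilon<1-\sqrt{1-\epsilon_4}$, then $q^*(g)=\log_{\beta-1}\ln(1/g)+O(1)$.
2. If $\epsilon>1-\sqrt{1-\epsilon_4}$, then $q^*(g)=\Theta(\ln(1/g))$.
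3. If $\epsilon=1-\sqrt{1-\epsilon_4}$, then $c\ln(1/g)/\ln\ln(1/g)\le q^*(g)\le C\ln(1/g)$.

The same holds when the minimum is restricted to symmetric SBs.

**Example 1.** Let $\epsilon_1=0.3$ and $\epsilon_4=0.7$, so that $R^*=1/2$. The transition lies at $1-\sqrt{0.3}\approx0.4523$, strictly between the local threshold and the Shannon limit. At $\epsilon=0.4$ we have $\beta\approx2.357$, and the optimal number of helpers is doubly logarithmic in $1/g$. At $\epsilon=0.48$ we have $\beta\approx1.841$, and it is logarithmic.

## VI. Maximum-Likelihood Decoding of Sub-Blocks

We next show that the growth of $q^*(g)$ is not caused by BP or by sparsity. Use the three parts of each SB directly as binary parity-check matrices, without lifting. They may be dense and may differ between SBs, with common dimensions $t\le l\le r$.

In one-sided *ML-SG decoding*, an SB receives the values of some of its left rows. It forwards the value of every right row that is a linear consequence of these values, its LCs and its unerased bits.

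Suppose that $1-l/r\ge R^*-g$. Let $P_1$ bound the expected fraction of an SB's bits left undetermined by its LCs at rate $\epsilon_1$. Let $P_4$ bound the same fraction at rate $\epsilon_4$ when the values of all $l+t$ rows are known. Put

$$\omega=2g+P_1+P_4,\qquad \epsilon'=\frac{\epsilon_1+\epsilon}{2},\qquad \vartheta=\frac{1-\epsilon}{1-\epsilon'},$$

and define $\beta'>1$ by $\vartheta^{\beta'}=(1-\epsilon_4)/(1-\epsilon')$.

**Theorem 3.** Let $0<\omega\le 1/3$. Suppose that one-sided ML-SG decoding at rate $\epsilon$ starts without side information, and recovers on average at least half of the erased bits of its $k$-th SB. Then

$$k\ge\log_{\beta'}\ln(1/\omega)-O(1).$$

*Proof.* For a family of vectors, let $\nu$ denote its size minus its rank. In one SB, let $\mathcal L$ be the family of LC rows and $\mathcal H$ the family of all rows. Let $\mathcal U_e$ be the unit vectors of the bits that are unerased at rate $e$, coupled so that $\mathcal U_e$ decreases in $e$.

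The rank of the erased columns is at least the number of determined erased bits. Hence

$$\mathbb E\,\nu(\mathcal L\cup\mathcal U_{\epsilon_1})+\mathbb E\,\nu(\mathcal H\cup\mathcal U_{\epsilon_4})\le(l-t)-(\epsilon_1-P_1)r+(l+t)-(\epsilon_4-P_4)r\le\omega r .\tag{8}$$

Let $\mathcal A$ be the family of received rows, which is independent of this SB's erasures. Put

$$Y=\omega+\mathbb E|\mathcal A|/r,\qquad N(e)=\mathbb E\,\nu(\mathcal L\cup\mathcal A\cup\mathcal U_e).$$

By (8), $N(\epsilon_1)\le Yr$. Differentiating one coordinate at a time shows that $-N'(e)$ is the expected number of unit vectors spanned by $\mathcal L$, $\mathcal A$ and the *other* vectors of $\mathcal U_e$. This number is non-increasing in $e$. Since $N\ge0$, it follows that

$$-N'(\epsilon)\le-N'(\epsilon')\le2Yr/a .\tag{9}$$

The SB recovers $-\epsilon N'(\epsilon)$ erased bits on average. Recovering half of its erased bits therefore requires $Y\ge a/4$.

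Let $\mathcal D$ consist of the vectors of $\mathcal U_{\epsilon'}$ that are spanned by $\mathcal L$, $\mathcal A$ and the other vectors of $\mathcal U_{\epsilon'}$. By (9), $\mathbb E|\mathcal D|\le2Yr/a$. The vectors of $\mathcal U_{\epsilon'}\setminus\mathcal D$ are linearly independent modulo $\mathcal W=\operatorname{span}(\mathcal L,\mathcal A,\mathcal D)$. Thus, modulo $\mathcal W$, right row $j$ has at most one representation as a sum of these vectors. Let $K_j$ be its number of terms, with $K_j=\infty$ if there is none.

Condition on $\mathcal A$ and $\mathcal U_{\epsilon'}$. Row $j$ is forwarded only if all $K_j$ terms lie in $\mathcal U_\epsilon$, which has probability $\vartheta^{K_j}$. With probability $\vartheta^{\beta'K_j}$ they all lie in $\mathcal U_{\epsilon_4}$, and then row $j$ belongs to $\mathcal W+\operatorname{span}\mathcal U_{\epsilon_4}$.

The number of right rows in this last space is at most $|\mathcal D|+\nu(\mathcal H\cup\mathcal U_{\epsilon_4})$. Indeed, adjoining them to $\mathcal L\cup\mathcal A\cup\mathcal U_{\epsilon_4}$ raises the rank by at most $|\mathcal D|$. Hölder's inequality, $t\le r$ and (8) now give

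$$\frac1r\sum_j\mathbb E\,\vartheta^{K_j}\le\Big(\frac1r\sum_j\mathbb E\,\vartheta^{\beta'K_j}\Big)^{1/\beta'}\le\Big(\omega+\frac{2Y}{a}\Big)^{1/\beta'}.$$

So, while $Y\le1$, the value of $Y$ in the next SB is at most $CY^{1/\beta'}$. The first SB has $Y=\omega$. Up to the first SB with $Y\ge a/4$, the $k$-th SB therefore satisfies

$$\ln(1/Y)\ge(\beta')^{-(k-1)}\ln(1/\omega)-O(1),$$

and the theorem follows. ∎

**Remark 1.** Joint ML decoding of a window has no such growth. Take independent uniformly random matrices with $l/r\to1-R^*+g$ and $t/r\to b/2$, and let $r\to\infty$. Then $P_1,P_4\to0$.

A window of $k$ SBs contains $kl-t$ checks, and any $i<k$ of its SBs touch at least $il$ of them. By the usual union bound over nonzero words supported on the erasures, the window is decoded with high probability whenever $k>b/(b-2a)$, for every $g>0$. In Example 1 at $\epsilon=0.4$, three SBs suffice. The growth in Theorem 3 thus comes from forwarding only the values of individual checks.

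## VII. Summary

This paper determines how the number of helpers in SG decoding grows as the rate approaches the limit set by the local and fully helped thresholds. For unpunctured unit-memory protographs over the BEC, the growth is doubly logarithmic below $1-\sqrt{1-\epsilon_4}$ and logarithmic above it. In the first regime the optimum is found up to an additive constant. It is attained by coupling checks that are deliberately made to succeed only rarely. These results are asymptotic, and we make no finite-length claim for the constructions.

The leading constant in the logarithmic regime and the exact order at the transition point remain open. It would also be interesting to know whether the transition persists under ML decoding of the SBs, for which Theorem 3 gives only a doubly logarithmic bound.

## Appendix: Proof of Lemma 4

We use the following result [17, Theorem 1]. Let $\gamma:[0,1]\to[0,\gamma(1)]$ be strictly increasing and $C^2$. Let $f:[0,\gamma(1)]\to[0,1]$ be non-decreasing and $C^1$. Let $\bar x$ be the largest minimizer on $[0,1]$ of

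$$V(x)=x\gamma(x)-\int_0^x\gamma-\int_0^{\gamma(x)}f .$$

For $1\le j\le N$ and $1\le h\le N+W-1$, put $T_{j,h}=1/W$ if $0\le h-j<W$, and $T_{j,h}=0$ otherwise. Then for every $\tau>0$, all sufficiently large $W$, and all $N$, the recursion

$$x_h\leftarrow\sum_jT_{j,h}\,f\Big(\sum_{h'}T_{j,h'}\gamma(x_{h'})\Big),\tag{10}$$

started from all ones, converges to a vector whose entries are at most $\bar x+\tau$.

*A random graph.* Add a class $0$ with $s_0=\eta/4$, $n_0=\lceil s_0n\rceil$ and $\pi_0=1$. For a given case, put

$$s=\sum_{i=0}^m\pi_is_i,\qquad \Gamma(z)=z-\chi\,\frac{1-(1-z)^k}{k}.$$

The function $\Gamma$ is non-negative and non-decreasing on $[0,1]$. By (5), $\Gamma(e)<s$.

Split the VNs into $N$ sections of size $n/N+O(1)$, each a union of groups. At each of $N+W-1$ positions, create $\lceil n_i/N\rceil$ CNs of class $i$. Join a VN in section $j$ to a CN at position $h$ independently with probability $\kappa NT_{j,h}/n$, where $\kappa$ is a large constant.

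For $i\ge1$, choose $n_i$ CNs of class $i$ to form $H_i$. The surplus CNs and class $0$ go into $H_0$. For $N$ large compared with $W$, the surplus is at most $\eta n/4$. Giving it incoming value $0$ only helps, so we ignore this improvement.

As $n\to\infty$, the neighborhood of a random VN converges to a tree with Poisson numbers of random edges. Update alternately the random CNs and the group checks. The average DE values on this tree are then bounded by the iterates of (10), with

$$\gamma(x)=1-\exp(-\kappa x),\qquad z(y)=e\exp(-\kappa s(1-y)),\qquad f(y)=z(y)\big(1-\chi(1-z(y))^{k-1}\big).$$

Here $z(y)$ is the erasure probability of a VN before its group check is used.

*The potential.* We have $f=z\,\Gamma'(z)$ and $z'=\kappa sz$. Hence, up to an additive constant,

$$\kappa V(x)=1-(1+\kappa x)\exp(-\kappa x)-\frac{\Gamma(z(\gamma(x)))}{s}.$$

The right side is at most $0$ at $x=0$. Choose $\xi>0$, independent of $\kappa$, such that in every case

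$$(1+\xi)\exp(-\xi)<1-\Gamma(e)/s .$$

Since $z\le e$, the right side is positive for $\kappa x\ge\xi$. Thus $\bar x\le\xi/\kappa$.

Take $\tau=1/\kappa$ and $W$ large. After finitely many iterations, all $x_h$ are at most $(\xi+2)/\kappa$. The bit-erasure probability on the tree is then at most $\exp(-\kappa s\exp(-\xi-2))$, which tends to $0$ as $\kappa\to\infty$.

Let $J=\lceil12/\eta\rceil$ and $\zeta=1/(2J)$. Choose $\kappa$, $W$, $N$ and $n$ large, in this order, and regard the random graph itself as a protograph. At a VN whose neighborhood is a tree, its DE agrees with the tree computation for the corresponding number of iterations. The expectation of $\frac1n\sum_v\sigma_v$, summed over all cases, is therefore at most $\zeta^2$. Fix a realization for which this sum is at most $\zeta^2$. Then at most $\zeta n$ VNs have $\sigma_v>\zeta$ in some case.

*Removing the residual erasures.* Attach a degree-one CN to each of these VNs. Also split all VNs into $\lceil n/J\rceil$ blocks of size at most $J$, and attach two CNs to every VN of each block, the same two for the whole block. Put the new rows into $H_0$. They number at most $3n/J\le\eta n/4$, so $H_0$ has at most $\eta n$ rows.

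In the DE limit of the enlarged protograph, let $x$ be the largest value that enters a block CN. A VN with a degree-one CN sends $0$ to its block CNs. For any other VN, the channel and the old CNs contribute a factor of at most $\zeta$, and its other block CN contributes at most $Jx$. Hence $x\le\zeta Jx=x/2$, so $x=0$. Every VN thus receives the value $0$ from two CNs, and all its outgoing values vanish. ∎
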